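# Secure Multi-terminal Strong Coordination over Parallel Links with All Key Rates Finite

Claude

*Autonomous unpublished manuscript*

## Abstract

Several encoders observe correlated sources and reach a decoder over the parallel links of a multiple-access wiretap channel. Each shares a rate-limited key with the decoder. The decoder must simulate an output with a prescribed joint law with the sources and its side information, and all these variables must stay secret. For two encoders, conditionally independent sources and deterministic links, Ramachandran, Oechtering and Skoglund found the least rate of one key when the other is unlimited.

We determine the entire region of key rates, for any number of encoders, in two cases. In the first, the sources are conditionally independent given the side information. In the second, the links are tapped separately, and the sources are conditionally independent given the side information and a further variable about which the target output is as informative as the sources. A link may be deterministic. It may also be noisy, provided the eavesdropper taps only its output and can determine that output given the input. The link capacities must strictly exceed a feasible vector of description rates, and we show that this condition cannot be omitted.

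For arbitrary sources over these links, our inner and outer bounds differ by an additive term in the description rates, which is at most a conditional Wyner common information. For the same two source classes, we also obtain the full rate region of two-user channel simulation over noiseless links.

## I. Introduction

Agents in a sensing or control network often need to act in a correlated way, while an outsider who hears their transmissions learns nothing about their actions. Strong coordination [2] makes the first requirement precise: the law of the action sequences must approach a prescribed i.i.d. law in total variation. Randomness shared in advance serves both purposes, since it creates correlation and acts as a secret key. When each of several encoders holds its own key, one wants to know how far a shortage of one key can be offset by the others.

We study this trade-off in the model of Ramachandran, Oechtering and Skoglund [1], extended to $m$ encoders. Encoder $j$ observes a source $X_j^n$ and a key $K_j$, and transmits over a multiple-access wiretap channel (MAC-WT). The decoder holds all the keys and side information $W^n$, and produces $Y^n$.

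For one encoder and a noiseless link, the trade-off between communication and shared randomness was found in [3], [4], and with side information in [5]. Simulation of one noisy channel by another was studied in [6], and its secure version in [7].

For two encoders and noiseless links, Kurri et al. [8] characterized the rate region when the sources are conditionally independent and one shared randomness rate is unlimited. When both rates are finite, the outer bounds of [8] and of Atif et al. [9] contain an accuracy parameter $\epsilon$. Both papers leave continuity at $\epsilon=0$ open, for lack of cardinality bounds. The one-shot results of [10] take both rates to be unlimited.

The closest work is [1]. It gives an inner bound for the two-user MAC-WT, and a matching converse [1, Theorem 3] for conditionally independent sources and deterministic links when the second key is unlimited. The later paper [11] keeps these restrictions. Such results locate the two asymptotes of the key-rate region but not the boundary between them.

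The difficulty is the following. A converse first produces auxiliary variables $U_1,U_2$ that reproduce the target only approximately, and bounded alphabets are then used to pass to the limit. With two finite keys, the region contains $I(U_2;X_1,X_2,Y|W)$, which is nonlinear in the law of $U_1$, and also the symmetric term. The usual reduction of either alphabet therefore disturbs a constraint.

Our approach preserves only one corner point at a time. The key constraints come from a supermodular set function, so each corner involves a single chain of subsets. Reducing the alphabets in the order of that chain preserves the corner.

Corner points were used for cardinality bounds in multiterminal source coding by Jana [12]. To treat correlated sources, we use the method of Wagner and Anantharam [13], who adjoin a variable that makes the sources conditionally independent and condition on its other time instants. That method was applied to channel synthesis in [9]. Our source class contains the coordination analogues of the Berger–Yeung problem [14] and of partially invertible functions [15]; see also the functions inducing conditional independence in [16]. The Körner–Marton example [17] shows that random binning is not optimal for all sources.

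**Main Contributions.**

- We prove a single-letter outer bound for arbitrary sources and arbitrary parallel links (Theorem 2). It has the same p.m.f. structure as the inner bound, bounded alphabets, and no accuracy parameter.
- We characterize the whole key-rate region for any number of encoders (Theorem 3), under the assumptions summarized in the abstract. This removes the unlimited key from [1, Theorem 3] and enlarges both its source class and its channel class.
- We obtain the four-dimensional region of the noiseless problem of [8], without randomness shared between the encoders, for a class that includes all conditionally independent sources (Corollary 1).
- We compute the region for a randomized target over erasure links (Proposition 1).

**Notations:** Alphabets are finite and logarithms are binary. Let $[m]=\{1,\dots,m\}$. For $B\subseteq[m]$, we write $X_B=(X_j)_{j\in B}$ and $X=X_{[m]}$. For a vector $r$, we write $r(B)=\sum_{j\in B}r_j$. The $i$th letter of $W^n$ is $W(i)$, and the remaining letters are $W(\sim i)$. Total variation distance is $\|\cdot\|$, and $H_b$ is the binary entropy function. Fano's inequality, applied to a maximal coupling, shows that p.m.f.'s on $\mathcal V$ with $\|p-p'\|\le\epsilon\le\frac12$ satisfy

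$$|H(p)-H(p')|\le\epsilon\log|\mathcal V|+H_b(\epsilon).\tag{1}$$

Section II gives the model, Section III the results, and Section IV an example. Sections V–VIII and the appendices contain the proofs, and Section IX lists what remains open.

## II. System Model

Let $q$ be the target p.m.f. of $S=(X,W,Y)$. The sources and side information $(X^n,W^n)$ are i.i.d. according to $q_{XW}$. The key $K_j$ is uniform on a set of at most $2^{nR_{0j}}$ elements. The keys are independent of each other and of $(X^n,W^n)$. We write $R_0=(R_{01},\dots,R_{0m})$.

The memoryless MAC-WT $p(\tilde y,\tilde z|\tilde x)$ delivers $\tilde Y$ to the decoder and $\tilde Z$ to the eavesdropper. Throughout the paper it has *parallel links*: $\tilde Y=(\tilde Y_1,\dots,\tilde Y_m)$ and $p(\tilde y|\tilde x)=\prod_jp(\tilde y_j|\tilde x_j)$. Link $j$ has capacity $C_j$.

**Definition 1.** A code consists of randomized encoders $p(\tilde x_j^n|x_j^n,k_j)$ and a randomized decoder $p(y^n|k_{[m]},w^n,\tilde y^n)$. The vector $R_0\in\mathbb R_+^m$ is *achievable* if some sequence of codes satisfies

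$$\|p_{S^n\tilde Z^n}-q^n\,p_{\tilde Z^n}\|\to0.\tag{2}$$

The *rate region* $\mathcal R$ is the closure of the set of achievable vectors.

**Definition 2.** The channel has *exposed noise* if there is a set $D\subseteq[m]$ such that:

1. for $j\in D$, $\tilde Y_j$ is a function of $\tilde X_j$;
2. for $j\notin D$, $\tilde Y_j$ is a function of $(\tilde X_j,\tilde Z)$;
3. $p(\tilde z|\tilde x,\tilde y)=p(\tilde z|\tilde x_D,\tilde y_{D^c})$.

It has *separate taps* if $\tilde Z=(\tilde Z_1,\dots,\tilde Z_m)$ and $p(\tilde y,\tilde z|\tilde x)=\prod_jp(\tilde y_j,\tilde z_j|\tilde x_j)$.

The case $D=[m]$ is the class of [1, Theorem 3], namely deterministic links with an arbitrary eavesdropper. Arbitrary noisy links with $\tilde Z=\tilde Y$ also have exposed noise. So do erasure links when the eavesdropper sees the erasure pattern and any noisy function of $\tilde Y$.

**Definition 3.** A *decoupling variable* is a variable $A$, with joint law $q(s)q(a|x,w)$, such that $X_1,\dots,X_m$ are mutually independent given $(A,W)$. One example is $A=X$. Taking infima over decoupling variables, let

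$$\Delta_1=\inf I(A;X|W),\qquad \Delta_2=\inf I(A;X|Y,W).$$

Here $\Delta_1$ is the conditional form of Wyner's common information [19]. Since $I(A;X|Y,W)=I(A;X|W)-I(A;Y|W)$, we have $\Delta_2\le\Delta_1$. Both vanish if the sources are independent given $W$.

## III. Main Results

We consider p.m.f.'s of the form

$$p(t)\;q(x,w)\prod_{j}p(u_j|x_j,t)\;p(y|u,w,t)\;\prod_{j}p(\tilde x_j|t)\;p(\tilde y,\tilde z|\tilde x).\tag{3}$$

Such a p.m.f. is *admissible* if $p(x,w,y|t)=q(x,w,y)$ for all $t$. Define

$$\begin{aligned}f(B)&=I(U_B;X|U_{B^c},W,T), & c_j&=I(\tilde X_j;\tilde Y_j|T),\\ g(B)&=I(U_B;Y|X,W,T), & h(B)&=H(\tilde Y_B|\tilde Z,T).\end{aligned}\tag{4}$$

For $\Delta\ge0$, let $\mathcal C_\Delta$ be the set of $R_0\in\mathbb R_+^m$ for which some admissible p.m.f. and some $r\in\mathbb R_+^m$ satisfy, for all $j$ and all nonempty $B\subseteq[m]$,

$$r_j\le c_j,\tag{5a}$$

$$r(B)\ge f(B)-\Delta,\tag{5b}$$

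$$R_0(B)\ge r(B)+g(B)-h(B).\tag{5c}$$

One may read $r_j$ as the rate of the $j$th source description. By (5c), the keys and the eavesdropper's uncertainty must together cover the descriptions and the additional correlation with $Y$.

The problem is *strictly feasible* if (5b) holds with $\Delta=0$ for some admissible p.m.f. and some $r$ with $r_j<C_j$ for all $j$. Taking $U_j=X_j$ shows that $C_j>H(X_j|W)$ for all $j$ is sufficient.

We begin with the $m$-encoder, parallel-link form of [1, Theorem 1]. The coding scheme is that of [1]; we prove the version that we need.

**Theorem 1 (Achievable Rate Region).** *Take an admissible p.m.f., and extend each factor $p(\tilde x_j|t)$ to $p(v_j,\tilde x_j|t)$. Put $\sigma(B)=I(V_B;\tilde Y_B|T)-I(V_B;\tilde Z|T)$. Suppose that $R_0,r\in\mathbb R_+^m$ satisfy*

$$r_j<I(V_j;\tilde Y_j|T),\qquad r(B)\ge f(B),\qquad R_0(B)\ge r(B)+g(B)-\sigma(B)\tag{6}$$

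*for all $j$ and all nonempty $B$. Then $R_0\in\mathcal R$. Moreover, every vector that exceeds $R_0$ in each coordinate is achievable with exponential decay in (2) and with $I(S^n;\tilde Z^n)\to0$.*

The next result places no restriction on the sources or on the noise in the links.

**Theorem 2 (Outer Bound).** *For every target and every MAC-WT with parallel links, $\mathcal R\subseteq\mathcal C_{\Delta_1}$. If the taps are separate, then $\mathcal R\subseteq\mathcal C_{\Delta_2}$.*

*Each set $\mathcal C_\Delta$ is closed. It is unchanged by the restrictions $|\mathcal T|\le2^m+2m$ and $|\mathcal U_j|\le\nu_m$, where*

$$\nu_k=|\mathcal S|\,\nu_1\cdots\nu_{k-1}+2^{m-1}+m,\qquad k=1,\dots,m.$$

Our main result combines the two bounds.

**Theorem 3 (Tight Characterization).** *Let the MAC-WT have parallel links with exposed noise, and let the problem be strictly feasible. Then $\mathcal C_0\subseteq\mathcal R\subseteq\mathcal C_{\Delta_1}$. Furthermore, $\mathcal R=\mathcal C_0$ in each of the following cases:*

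*(i) $X_1,\dots,X_m$ are mutually independent given $W$;*

*(ii) the taps are separate and $\Delta_2=0$.*

*In case (i), $\mathcal R$ consists of the vectors $R_0\in\mathbb R_+^m$ for which some admissible p.m.f. satisfies*

$$\begin{aligned}I(\tilde X_j;\tilde Y_j|T)&\ge I(U_j;X_j|W,T) &&\text{for all }j,\\ \sum_{j\in B}R_{0j}&\ge I(U_B;X,Y|W,T)-H(\tilde Y_B|\tilde Z,T)&&\text{for all nonempty }B.\end{aligned}\tag{7}$$

**Remark 1.** Take $m=2$ and deterministic links. In case (i), $I(U_1;X,Y|W,T)=I(U_1;X_1,Y|X_2,W,T)$. Dropping the constraints that contain $R_{02}$ from (7) therefore gives the region of [1, Theorem 3].

More generally, adding the inequalities (5) with $\Delta=0$ gives

$$R_0(B')+h(B')+c(B\setminus B')\ge f(B)+g(B'),\qquad B'\subseteq B\ne\emptyset.\tag{8}$$

For $m=2$, and $V_j$ chosen as in Section VII, these are the eight inequalities of [1, Theorem 1]. That inner bound thus contains all of $\mathcal R$ in cases (i) and (ii).

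**Remark 2.** The condition $\Delta_2=0$ allows dependent sources and randomized outputs. If $X_1,\dots,X_{m-1}$ are functions of $(Y,W)$, it holds for every source law, with $A=X_{[m-1]}$.

For another example, let $W$ be constant, and let $X_1,X_2$ be bits with positive joint probabilities $q_{ab}$ satisfying $q_{00}q_{11}\ge q_{01}q_{10}$. Let $Y$ be any randomized output that determines the product $X_1X_2$. When $X=(1,1)$, set $A=1$ with probability $1-q_{01}q_{10}/(q_{00}q_{11})$. In all other cases set $A=0$. Both conditional laws of $X$ given $A$ have rank one, so $A$ is decoupling. The law of $A$ given $(X,Y)$ depends only on $X_1X_2$, so $I(A;X|Y)=0$.

**Remark 3.** Strict feasibility cannot be omitted. Let $Y=X_1$ take three values with positive probabilities and have entropy exactly one bit. Let link 1 be binary and noiseless, and let the other sources and $W$ be constant. Then $\mathcal C_0$ is nonempty.

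For each value of the keys, however, $\Pr(Y^n=X_1^n)$ is at most the mass of the $2^n$ most likely source sequences. By the central limit theorem this mass tends to $1/2$, so $\mathcal R$ is empty. The same boundary caveat applies to [1, Theorems 1 and 3], which are stated with weak inequalities.

**Remark 4.** Separate taps cannot be omitted in case (ii). Let $X_1=X_2=Y$ be a uniform bit, and let both links be binary and noiseless. The eavesdropper sees a blank if $\tilde X_1=\tilde X_2$, and sees $\tilde X$ otherwise. The problem is strictly feasible and $\Delta_2=0$. Uncoded transmission achieves $R_0=0$. But $f(\{1,2\})=1$, while independent inputs give $h(\{1,2\})<1$, so $0\notin\mathcal C_0$.

The converse also applies to the network of [8], which has no eavesdropper and in which encoder $j$ sends a message of rate $R_j$ over a noiseless link.

**Corollary 1 (Noiseless Links).** *Consider that network with two encoders that share no randomness with each other. Suppose that $\Delta_2=0$, as holds when $I(X_1;X_2|W)=0$. The closure of the set of achievable $(R_1,R_2,R_{01},R_{02})$ consists of the nonnegative tuples for which some admissible p.m.f., with the channel variables omitted, satisfies*

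$$R(B)+R_0(B')\ge f(B)+g(B')\qquad\text{for all }B'\subseteq B\subseteq\{1,2\},\ B\neq\emptyset.$$

## IV. Example: The Keys Cannot Be Minimized Separately

A simple case already shows what is lost when one key is unlimited. Let $X_1,X_2$ be independent with $H(X_j)<1$, let $W$ be constant, and let $Y=X$. Take binary noiseless links with $\tilde Z=\tilde X_1\oplus\tilde X_2$. Every nonempty $B$ has $h(B)\le1$, with equality for uniform inputs. Hence (7) reduces to

$$R_{01}+R_{02}\ge H(X_1)+H(X_2)-1,$$

although either key rate may be zero when the other is unlimited.

In the next example, the coupling between the keys comes from the randomized target.

**Example 1.** Let $X_1,\dots,X_m$ be independent uniform bits, and let $W$ be constant. Independently of $X$, the output $Y$ equals $X_1\oplus\dots\oplus X_m$ with probability $\rho\in[\frac12,1)$ and is erased otherwise. Link $j$ is a binary erasure channel of capacity $C_j$, where $\prod_jC_j>\rho$. The eavesdropper sees $\tilde Z=\tilde Y$.

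Put $\kappa(x)=xH_b(\rho/x)$ for $x\in[\rho,1]$, and

$$\Phi_B(a)=\sum_{j\in B}a_j+H_b(\rho)-\kappa\Big(\prod_{j\in B}a_j\Big).$$

**Proposition 1.** *In Example 1, $R_0\in\mathcal R$ if and only if $R_0(B)\ge\Phi_B(C_1,\dots,C_m)$ for all nonempty $B$.*

*Proof.* Let $U_j$ equal $X_j$ with probability $a_j$ and be erased otherwise, where $\prod_ja_j\ge\rho$. If no $U_j$ is erased, output their modulo-two sum with probability $\rho/\prod_ja_j$. In all other cases output an erasure. This reproduces $q$, with $I(U_j;X_j)=a_j$ and $I(U_B;X,Y)=\Phi_B(a)$.

Taking each $a_j$ slightly below $C_j$ shows strict feasibility, so Theorem 3(i) applies. Taking $a_j=C_j$ and uniform inputs in (7) gives achievability. The converse is in Section VIII. ∎

For $m=2$, $\rho=0.5$ and $C_1=C_2=0.8$, the region is, to three decimals,

$$R_{01}\ge1.036,\qquad R_{02}\ge1.036,\qquad R_{01}+R_{02}\ge2.115.$$

The two individual minima therefore cannot be attained together.

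## V. Proof of Theorem 1

We use the random binning method of Yassaee, Aref and Gohari [18]. The following lemma is an exponential version of its two basic tools, and is proved in Appendix A. Fix sequences $t^n$ whose empirical distributions converge to $p(t)$.

**Lemma 1.** *Let $(L_1(i),\dots,L_m(i),E(i))$, $i\in[n]$, be independent with laws $p(l,e|t(i))$. Let $\phi_j$ be independent, uniformly random maps from $\mathcal L_j^n$ to sets of size $\mu_j$, where $\frac1n\log\mu_j\to b_j$.*

*(a) Suppose $b(B)<H(L_B|E,T)$ for all nonempty $B$. Then the expected distance between the law of $((\phi_j(L_j^n))_j,E^n)$ and the product of the uniform law with $p_{E^n}$ decays exponentially.*

*(b) Suppose $b(B)>H(L_B|L_{B^c},E,T)$ for all nonempty $B$. Then $L^n$ can be decoded from the bin indices and $E^n$ with exponentially small expected error probability.*

Put $L_j=(U_j,V_j)$ and $e_j=H(U_j|X_j,T)+H(V_j|\tilde Y_j,T)$. Given $T$, the source variables are independent of the channel variables, and the pairs $(V_j,\tilde Y_j)$ are mutually independent. Also, the $U_j$ are independent given $(X,W,T)$. Hence

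$$\begin{aligned}H(L_B|X,W,T)&=e(B)+\textstyle\sum_{j\in B}I(V_j;\tilde Y_j|T),\\ H(L_B|L_{B^c},W,\tilde Y,T)&=e(B)+f(B),\\ H(L_B|S,\tilde Z,T)&=e(B)-g(B)+\sigma(B).\end{aligned}\tag{9}$$

Choose $\eta>0$ with $r_j+\eta<I(V_j;\tilde Y_j|T)$ for all $j$. Set

$$b_j=e_j+r_j+\eta,\qquad \tilde R_j=\max\{0,\;b_j-R_{0j}-2\eta\}.$$

*Random Binning Protocol.* Draw all variables at time $i$ from the given p.m.f. conditioned on $T=t(i)$, independently over $i$. By admissibility, $S^n$ has law $q^n$, and it is independent of $\tilde Z^n$.

Assign to $L_j^n$ two independent random bin indices $K_j$ and $F_j$, with $\lfloor2^{n(b_j-\tilde R_j)}\rfloor$ and $\lfloor2^{n\tilde R_j}\rfloor$ values respectively. The rate of $K_j$ is at most $R_{0j}+2\eta$. Let $\hat L^n$ be the estimate of $L^n$ from $(K,F,W^n,\tilde Y^n)$ given by Lemma 1(b). Call the resulting law $P$.

*Random Coding Protocol.* Let $(K,F)$ be uniform and independent of $(X^n,W^n)$. Encoder $j$ draws $L_j^n$ from $P(l_j^n|x_j^n,k_j,f_j)$, defined arbitrarily on null events. It then draws its inputs from $p(\tilde x_j|v_j,t)$. The decoder computes $\hat L^n$ and draws its outputs from $p(y|\hat u,w,t)$. Call this law $\hat P$.

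*Analysis of Rate Constraints.* By (6), (9) and Lemma 1, the following three quantities have exponentially small expectations.

1. The distance of $P_{KFX^nW^n}$ from the product of the uniform law with $q_{XW}^n$. This uses $b(B)<H(L_B|X,W,T)$.
2. The probability $P(\hat L^n\ne L^n)$. This uses $b(B)>e(B)+f(B)$.
3. The distance of $P_{FS^n\tilde Z^n}$ from the product of the uniform law with $q^nP_{\tilde Z^n}$. Here we apply Lemma 1(a) only to the encoders with $\tilde R_j>0$, since the other $F_j$ are constant. A nonempty set $B$ of such encoders satisfies
$$\tilde R(B)=e(B)+r(B)-R_0(B)-\eta|B|<H(L_B|S,\tilde Z,T).$$

Fix a binning for which the sum $\epsilon_n$ of these quantities is exponentially small. Modify $P$ by drawing $Y^n$ from $\hat U^n$ in place of $U^n$. This changes $P$ by at most the second quantity.

Under $P$, the triples $(L_j^n,K_j,F_j)$ are generated independently from the respective $X_j^n$. The modified law and $\hat P$ therefore have the same conditional law given $(K,F,X^n,W^n)$, and their distance is the first quantity. By the triangle inequality, $\hat P_{FS^n\tilde Z^n}$ is within $\epsilon_n$ of the product of the uniform law with $q^nP_{\tilde Z^n}$.

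Since $F$ is uniform under $\hat P$, some value $f^*$ satisfies

$$\|\hat P_{S^n\tilde Z^n|F=f^*}-q^nP_{\tilde Z^n}\|\le\epsilon_n.$$

Fixing $F=f^*$ leaves the keys uniform and independent, so it defines a code. The law of $\tilde Z^n$ under this code is within $\epsilon_n$ of $P_{\tilde Z^n}$. The distance in (2) is thus at most $2\epsilon_n$, and (1) gives $I(S^n;\tilde Z^n)\to0$. Since $\eta$ can be arbitrarily small, the theorem follows. ∎

## VI. Proof of Theorem 2

The next lemma, proved in Appendix B, passes from approximate to exact single-letter conditions.

**Lemma 2.** *Fix $R_0\in\mathbb R_+^m$ and $\Delta\ge0$. Suppose that for every $\delta>0$ there are a p.m.f. of the form (3) and $r\in\mathbb R_+^m$ such that*

$$\sum_tp(t)\,\|p_{S|T=t}-q\|\le\delta$$

*and each inequality in (5) is violated by at most $\delta$. Then (5) holds exactly for some $r\in\mathbb R_+^m$ and some admissible p.m.f. that obeys the cardinality bounds of Theorem 2.*

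Lemma 2 immediately gives the closedness of $\mathcal C_\Delta$ and the cardinality bounds. It remains to verify its hypothesis for $R_0\in\mathcal R$.

Fix a decoupling variable $A$, and a code of rates $R_0$ for which the distance in (2) is at most $\epsilon\le\frac12$. Generate $A^n$ from $(X^n,W^n)$ through the memoryless channel $q(a|x,w)$, independently of everything else. Then

$$\|p_{S^nA^n\tilde Z^n}-q_{SA}^n\,p_{\tilde Z^n}\|\le\epsilon.\tag{10}$$

By (1), there is a $\delta\ge\epsilon$, depending only on $\epsilon$ and the alphabet sizes and tending to zero with $\epsilon$, such that

$$I(S^n,A^n;\tilde Z^n)\le n\delta,\tag{11}$$

$$H(Y^n|X^n,W^n)\ge\sum_iH(Y(i)|X(i),W(i))-n\delta,\tag{12}$$

$$H(A^n|Y^n,W^n)\le nH_q(A|Y,W)+n\delta.\tag{13}$$

We prove both inclusions together. For an arbitrary eavesdropper, put $G=(A^n,W^n)$. For separate taps, put $G=W^n$.

*Description Rates.* Let $N_j=(K_j,\tilde Y_j^n)$. Since the links are parallel and the keys are independent,

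$$p_{N|X^nW^nA^n}=\prod_jp_{N_j|X_j^n}.\tag{14}$$

The decoder generates $Y^n$ from $(N,W^n)$. Define

$$nr_j=I(N_j;X^n|N_{[j-1]},G)=H(N_j|N_{[j-1]},G)-H(N_j|X_j^n)\ge0.$$

The sum $\sum_{j\in B}H(N_j|N_{[j-1]},G)$ lies between $H(N_B|N_{B^c},G)$ and $H(N_B|G)$. Together with (14), this gives

$$I(N_B;X^n|N_{B^c},G)\le nr(B)\le I(N_B;X^n|G).\tag{15}$$

*Channel Variables.* Apply the upper bound in (15) with $B=\{j\}$. Since $K_j$ is independent of $(X^n,G)$ and the link is memoryless,

$$nr_j\le I(\tilde Y_j^n;X^n|K_j,G)\le H(\tilde Y_j^n|G)-H(\tilde Y_j^n|\tilde X_j^n)\le\sum_iI(\tilde X_j(i);\tilde Y_j(i)|G).\tag{16}$$

For general $B$,

$$\begin{aligned}nr(B)+I(N_B;Y^n|X^n,G)&\overset{(a)}\le I(N_B;X^n,Y^n|G)\\&\overset{(b)}\le I(N_B;X^n,Y^n|\tilde Z^n,G)+n\delta\\&\le H(K_B)+H(\tilde Y_B^n|\tilde Z^n,G)+n\delta\\&\le nR_0(B)+\sum_iH(\tilde Y_B(i)|\tilde Z(i),G)+n\delta.\end{aligned}\tag{17}$$

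Here (a) uses (15). For (b), adjoin $\tilde Z^n$ to $N_B$ and use the chain rule and (11).

Let $Q$ be uniform on $[n]$ and independent of everything else. Put $T_c=(Q,G)$, and take the channel variables at time $Q$. The sums in (16) and (17) equal $nI(\tilde X_j;\tilde Y_j|T_c)$ and $nH(\tilde Y_B|\tilde Z,T_c)$.

If $G=(A^n,W^n)$, the source sequences are independent given $G$, and hence so are the channel inputs.

If the taps are separate, replace $p(\tilde x|t_c)$ by the product of its marginals. This leaves $I(\tilde X_j;\tilde Y_j|T_c)$ unchanged. It replaces $H(\tilde Y_B|\tilde Z,T_c)$ by $\sum_{j\in B}H(\tilde Y_j|\tilde Z_j,T_c)$, which is no smaller.

In both cases we obtain inputs that are independent given $T_c$ and satisfy

$$r_j\le c_j,\qquad r(B)+\tfrac1nI(N_B;Y^n|X^n,G)\le R_0(B)+h(B)+\delta.\tag{18}$$

*Source Variables.* Following [13], put $T_s=(Q,W(\sim Q),A(\sim Q))$. Let $U_j=N_j$, and take $(X,W,Y,A)$ at time $Q$. Then $T_s$ is independent of $(X,W,A)$.

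Given $T_s$, the sequences $X_j(\sim Q)$ are independent across $j$ and independent of $(X,W,A)$. Averaging (14) over them gives

$$p(u|x,w,a,t_s)=\prod_jp(u_j|x_j,t_s).$$

The triple $(U,W,T_s)$ contains $Q$ and the decoder's entire input. Hence $p(y|u,x,w,a,t_s)=p(y|u,w,t_s)$. Finally, $(W^n,A^n)$ is exactly i.i.d., so (10) gives

$$\sum_{t_s}p(t_s)\,\|p_{S|T_s=t_s}-q\|\le\epsilon.$$

Now take the product of this source p.m.f. and the channel p.m.f. above, with $T=(T_s,T_c)$. It has the form (3), and (5a) holds by (18).

*Proof of (5c).* Given $(X^n,W^n)$, the sequence $A^n$ is independent of $(N,Y^n)$. For either choice of $G$, inequality (12) therefore gives

$$\begin{aligned}I(N_B;Y^n|X^n,G)&=H(Y^n|X^n,W^n)-H(Y^n|N_B,X^n,W^n,A^n)\\&\ge\sum_i\big[H(Y(i)|X(i),W(i))-H(Y(i)|N_B,X(i),W^n,A(\sim i))\big]-n\delta\\&\ge ng(B)-n\delta.\end{aligned}$$

With (18), this proves (5c) up to $2\delta$.

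*Proof of (5b).* Let $\Gamma(B)=\sum_{j\in B}I(U_j;X_j|A,W,T)$. Given $(A^n,W^n)$, the pairs $(N_j,X_j^n)$ are independent, and each $X_j^n$ has independent letters. Thus

$$I(N_B;X^n|N_{B^c},A^n,W^n)=\sum_{j\in B}I(N_j;X_j^n|A^n,W^n)\ge n\Gamma(B).\tag{19}$$

In the single-letter law, $A$ is independent of $(U,T)$ given $(X,W)$. The pairs $(U_j,X_j)$ are independent given $(A,W,T)$. Hence

$$\begin{aligned}f(B)&=I(U_B;X,A|U_{B^c},W,T)\\&=I(U_B;A|U_{B^c},W,T)+\Gamma(B)\\&\le H(A|U_{B^c},W,T)-H_q(A|X,W)+\Gamma(B).\end{aligned}\tag{20}$$

If $G=(A^n,W^n)$, then (15) and (19) give $r(B)\ge\Gamma(B)$. Since $H(A|U_{B^c},W,T)\le H_q(A|W)$, inequality (20) yields

$$r(B)\ge f(B)-I_q(A;X|W).\tag{21}$$

If $G=W^n$, then

$$\begin{aligned}nr(B)&\overset{(a)}\ge I(N_B;X^n,A^n|N_{B^c},W^n)\\&\overset{(b)}\ge H(A^n|N_{B^c},W^n)-H(A^n|N,W^n)+n\Gamma(B)\\&\overset{(c)}\ge\sum_iH(A(i)|N_{B^c},W^n,A(\sim i))-H(A^n|Y^n,W^n)+n\Gamma(B)\\&\overset{(d)}\ge n\big[H(A|U_{B^c},W,T)-H_q(A|Y,W)+\Gamma(B)-\delta\big].\end{aligned}$$

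Step (a) uses (15) and $I(N;A^n|X^n,W^n)=0$, and (b) uses (19). Step (c) holds because conditioning reduces entropy and $Y^n$ is generated from $(N,W^n)$. Step (d) uses (13).

Since $H_q(A|X,W)=H_q(A|X,Y,W)$, comparison with (20) gives

$$r(B)\ge f(B)-I_q(A;X|Y,W)-\delta.\tag{22}$$

To finish, take any point of $\mathcal R$. Choose an achievable vector close to it, then choose $A$ nearly attaining $\Delta_1$ or $\Delta_2$, and then choose $\epsilon$ small. The bounds above verify the hypothesis of Lemma 2, with $\Delta=\Delta_1$ in general and with $\Delta=\Delta_2$ for separate taps. ∎

## VII. Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Take $V_j=\tilde Y_j$ for $j\in D$, and $V_j=\tilde X_j$ for $j\notin D$. Each $V_j$ is a function of $\tilde X_j$, and $I(V_j;\tilde Y_j|T)=c_j$. By the chain rule,

$$\sigma(B)=I(V_B;\tilde Y_B|\tilde Z,T)-I(V_B;\tilde Z|\tilde Y_B,T).$$

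The first term equals $h(B)$, because $(V_B,\tilde Z)$ determines $\tilde Y_B$. By condition 3 of Definition 2, the law of the channel variables given $T=t$ factors as

$$p(\tilde x_D,\tilde y,\tilde z|t)\prod_{j\notin D}p(\tilde x_j|\tilde y_j,t).$$

The second term therefore vanishes, and $\sigma=h$. By Theorem 1, $R_0\in\mathcal R$ whenever (5) holds with $\Delta=0$ and with strict inequality in (5a).

Strict feasibility provides one such vector $R_0^*$: use capacity-achieving inputs and sufficiently large key rates. Now let $R_0\in\mathcal C_0$. Mix the p.m.f.'s for $R_0$ and $R_0^*$ with weights $1-\lambda$ and $\lambda>0$, recording the choice in $T$, and mix the vectors $r$ in the same way. All quantities in (4) are averaged, so (5) holds with strict inequality in (5a). Thus $(1-\lambda)R_0+\lambda R_0^*\in\mathcal R$. Letting $\lambda\to0$ gives $\mathcal C_0\subseteq\mathcal R$.

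Theorem 2 gives $\mathcal R\subseteq\mathcal C_{\Delta_1}$, and it gives $\mathcal R\subseteq\mathcal C_0$ in cases (i) and (ii).

In case (i), the pairs $(U_j,X_j)$ are independent given $(W,T)$. Hence

$$f(B)=I(U_B;X|W,T)=\sum_{j\in B}I(U_j;X_j|W,T).$$

The smallest vector satisfying (5b) is then $r_j=I(U_j;X_j|W,T)$. Substituting it in (5a) and (5c) gives (7). ∎

*Proof of Corollary 1.* Achievability under the eight stated inequalities is [8, Theorem 1].

For the converse, let $M_j$ be the message of encoder $j$. Apply Section VI with $N_j=(K_j,M_j)$, $G=W^n$ and $\tilde Z$ constant. Property (14) still holds. In place of (16) and (17), we have

$$nr_j\le H(M_j)\le nR_j,\qquad nr(B)+I(N_B;Y^n|X^n,G)\le H(N_B)\le nR_0(B)+nR(B).$$

This is (18) with $c_j=R_j$ and $h(B)=R(B)$. The treatment of the source variables is unchanged.

The proof of Lemma 2 uses only two facts about the channel: $(c,h)$ ranges over a compact set, and $h$ is submodular with $h(\emptyset)=0$. It therefore applies with these constant values. We obtain (5) with $\Delta=0$, and (8) gives the stated inequalities. ∎

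## VIII. Converse Proof of Proposition 1

The argument extends the single-encoder erasure example of [3]. Take an admissible p.m.f. satisfying (7), and first condition on $T=t$. Let $E_j$ be the indicator that the value of $U_j$ determines $X_j$, and put $a_j(t)=\Pr(E_j=1)$. The $E_j$ are independent, and $I(U_j;X_j)\ge a_j(t)$.

Let $J$ be the indicator that $Y$ is not erased. Given $U=u$, the sources are independent of each other and of $Y$. If $\Pr(J=1|U=u)>0$, their sum must be constant given $U=u$. This forces each $X_j$ to be constant given $U=u$. Hence $J\le\prod_jE_j$, and $a(t)$ lies in the convex set

$$\mathcal D=\Big\{a\in(0,1]^m:\prod_ja_j\ge\rho\Big\}.$$

Since $J$ is independent of $X$,

$$\begin{aligned}I(U_B;X,Y)&\ge H(X)+H(J)-H(X|U_B)-H(J|U_B)\\&\ge\sum_{j\in B}a_j(t)+H_b(\rho)-H\Big(J\,\Big|\,\prod_{j\in B}E_j\Big)=\Phi_B(a(t)).\end{aligned}\tag{23}$$

We next show that $\Phi_B$ is convex and coordinatewise nonincreasing on $\mathcal D$. For $\rho<x\le1$,

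$$x\kappa'(x)=-x\log(1-\rho/x)=\frac1{\ln2}\sum_{l\ge1}\frac{\rho^l}{l\,x^{l-1}}.$$

This expression decreases in $x$ and is at least $-\log(1-\rho)\ge1$. With $x=\prod_{j\in B}a_j$, it follows that $\partial\Phi_B/\partial a_j=1-x\kappa'(x)/a_j\le0$ for $j\in B$.

With $k=|B|$, the map $s\mapsto\kappa(s^k)$ has derivative $(k/s)\,s^k\kappa'(s^k)$, which is positive and decreasing. This map is therefore increasing and concave. Composing it with the geometric mean of $a_B$, which is concave, shows that $\Phi_B$ is convex. Both properties extend to $x=\rho$ by continuity.

By (7), $\mathbb E\,a_j(T)\le C_j$. Also $h(B)=0$, since $\tilde Z=\tilde Y$. Then (7), (23) and Jensen's inequality give

$$R_0(B)\ge\mathbb E\,\Phi_B(a(T))\ge\Phi_B(\mathbb E\,a(T))\ge\Phi_B(C_1,\dots,C_m).\qquad∎$$

## IX. Conclusion

For strictly feasible problems over parallel links with exposed noise, we determined the trade-off among all the key rates. The result covers conditionally independent sources and, with separate taps, all targets with $\Delta_2=0$. It leaves open the boundary case of Remark 3, general noisy or non-parallel channels, and general correlated sources. Remark 4 shows that correlated sources facing a joint tap can benefit from correlated channel inputs, which the scheme used here does not produce.

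## Appendix A: Proof of Lemma 1

(a) Fix a small $\eta>0$. Let $\Omega$ be the set of pairs $(l^n,e^n)$ such that

$$p(l_B^n|e^n)\le2^{-n(H(L_B|E,T)-\eta)}\qquad\text{for all nonempty }B.$$

Each $-\log p(L_B^n|E^n)$ is a sum of independent bounded terms, with mean $nH(L_B|E,T)+o(n)$. By Hoeffding's inequality, $\Pr(\Omega^c)$ is exponentially small.

Put $\mu_B=\prod_{j\in B}\mu_j$ and $\mu=\mu_{[m]}$. Fix $e^n$. For each vector $k$ of bin indices, let

$$\Theta_k=\sum_{l^n:(l^n,e^n)\in\Omega}p(l^n|e^n)\,\mathbf 1\{\phi_j(l_j^n)=k_j\text{ for all }j\}.$$

Its mean is $\Pr(\Omega|e^n)/\mu$. Consider two tuples whose component sequences agree exactly for $j\in B$. Their indicators are independent if $B=\emptyset$, and otherwise have covariance at most $\mu_B/\mu^2$. Bounding the variance of $\Theta_k$ accordingly gives

$$\sum_k\mathbb E|\Theta_k-\mathbb E\Theta_k|\le\Big(\sum_{B\ne\emptyset}\mu_B\,2^{-n(H(L_B|E,T)-\eta)}\Big)^{1/2}.$$

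For small $\eta$, the right side decays exponentially. After averaging over $e^n$, restoring $\Omega^c$ adds at most $\Pr(\Omega^c)$ to the total variation distance.

(b) The decoder looks for the unique $l^n$ that has the given bin indices and satisfies

$$p(l_B^n|l_{B^c}^n,e^n)\ge2^{-n(H(L_B|L_{B^c},E,T)+\eta)}\qquad\text{for all nonempty }B.$$

The true tuple fails this test with exponentially small probability. At most $2^{n(H(L_B|L_{B^c},E,T)+\eta)}$ tuples pass it and differ from the true tuple exactly in the components $B$. Each has the correct bin indices with probability $1/\mu_B$. For small $\eta$, the union bound completes the proof. ∎

## Appendix B: Proof of Cardinality Bounds and Continuity

Call a p.m.f. of the form (3) with constant $T$ a *component*. A component need not be admissible, and its error is $d=\|p_S-q\|$. Put $\psi=g-h$. Then

$$\psi(B)=\sum_{j\in B}H(U_j|X_j)-H(U_B|S)-H(\tilde Y_B|\tilde Z).$$

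Conditional entropy is submodular in $B$. Hence $\psi$ is supermodular, with $\psi(\emptyset)=0$.

For an ordering $\pi$ of $[m]$, define the corner point $z^\pi(\psi)$ by

$$z^\pi_{\pi(k)}=\psi(\{\pi(1),\dots,\pi(k)\})-\psi(\{\pi(1),\dots,\pi(k-1)\}).$$

It is linear in $\psi$. We use the theorem of Edmonds [20]: for every supermodular $\psi$ with $\psi(\emptyset)=0$,

$$\{z\in\mathbb R^m:z(B)\ge\psi(B)\text{ for all }B\}=\operatorname{conv}\{z^\pi(\psi):\pi\}+\mathbb R_+^m.\tag{24}$$

**Lemma 3.** *For every component and every ordering $\pi$, there is a component with the same $p_S$, $c$, $f$ and $z^\pi(\psi)$ in which $|\mathcal U_{\pi(k)}|\le\nu_k$ for all $k$.*

*Proof.* Relabel the encoders so that $\pi$ is the identity, and leave the channel variables unchanged. We have $f(B)=H(X|U_{B^c},W)-H(X|U,W)$, and the corner depends on $g$ only through $g([1]),\dots,g([m])$. It therefore suffices to preserve

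$$p_S,\qquad H(X|U_B,W)\ \ (B\subseteq[m]),\qquad H(Y|U_{[l]},X,W)\ \ (l\in[m]).\tag{25}$$

Suppose that $U_1,\dots,U_{k-1}$ have already been reduced. For weights $\omega(u_k)\ge0$, let $p_\omega(s,u)=\omega(u_k)p(s,u)$. Impose the following linear equations on $\omega$:

1. $p_\omega(s,u_{[k-1]})=p(s,u_{[k-1]})$ for all $(s,u_{[k-1]})$;
2. $\sum_{u_k}\omega(u_k)p(u_k)H(X|U_B,W,U_k=u_k)=H(X|U_B,W)$ for all $B\ni k$;
3. $\sum_{u_k}\omega(u_k)p(u_k)H(Y|U_{[l]},X,W,U_k=u_k)=H(Y|U_{[l]},X,W)$ for all $l\ge k$.

All entropies here are computed under $p$. There are at most $\nu_k$ equations, and $\omega\equiv1$ solves them. Hence some nonnegative solution has at most $\nu_k$ nonzero entries.

For this solution, condition 1 gives $\sum_{u_k}\omega(u_k)p(u_k|x_k)=1$ whenever $q(x_k)>0$. Thus $p_\omega$ defines a component, in which only the $k$th test channel has changed.

The law of the other variables given $U_k=u_k$ is unchanged. Conditions 2 and 3 therefore preserve every entropy in (25) that involves $U_k$. If $k\notin B$, the law of $(X,W,U_B)$ does not depend on the $k$th test channel. Condition 1 preserves $p_S$ and the entropies $H(Y|U_{[l]},X,W)$ with $l<k$.

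All of (25) is thus preserved, and no other alphabet has grown. Repeating this for $k=1,\dots,m$ proves the lemma. ∎

The reduction may change $\psi(B)$ for sets outside the chain. By (24), the preserved corner still satisfies every constraint of the new function $\psi$.

*Proof of Lemma 2.* Let $\mathcal K$ be the set of vectors $(c,f,z^\pi(\psi),d)$ over all components and all orderings. By Lemma 3, components with $|\mathcal U_j|\le\nu_m$ generate all of $\mathcal K$. Hence $\mathcal K$ is a finite union of continuous images of compact sets, and both $\mathcal K$ and $\operatorname{conv}\mathcal K$ are compact.

Take the p.m.f. and the vector $r$ provided for a given $\delta$. Conditioning on $T=t$ gives a component with function $\psi_t$ and error $d_t$. The average $\psi=\sum_tp(t)\psi_t$ is supermodular, and $d=\sum_tp(t)d_t\le\delta$.

The vector $R_0-r+\delta\mathbf 1$ belongs to the left side of (24). It therefore dominates a convex combination

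$$z=\sum_\pi\lambda_\pi z^\pi(\psi)=\sum_{\pi,t}\lambda_\pi\,p(t)\,z^\pi(\psi_t).$$

The weights $\lambda_\pi p(t)$ also average the components' values of $c$, $f$ and $d$ to those of the given p.m.f. Hence $(c,f,z,d)\in\operatorname{conv}\mathcal K$, and

$$0\le r\le c+\delta\mathbf 1,\qquad r(B)\ge f(B)-\Delta-\delta,\qquad R_0-r+\delta\mathbf 1\ge z,\qquad d\le\delta.$$

Let $\delta\to0$ along a sequence on which $r$ and $(c,f,z,d)$ converge. In the limit, $(c,f,z,0)\in\operatorname{conv}\mathcal K$, and

$$0\le r\le c,\qquad r(B)\ge f(B)-\Delta,\qquad R_0-r\ge z.$$

Since $d\ge0$ on $\mathcal K$, the limit is a convex combination of points of $\mathcal K$ with $d=0$. These points lie in a space of dimension $2^m+2m-1$. By Carathéodory's theorem, $2^m+2m$ of them suffice.

Let a new variable $T$ index these points. Represent each by a component with $|\mathcal U_j|\le\nu_m$, function $\psi_t$ and ordering $\pi_t$. The resulting p.m.f. is admissible and satisfies (5a) and (5b). Finally, (24) gives

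$$R_0(B)-r(B)\ge\sum_tp(t)\,z^{\pi_t}(\psi_t)(B)\ge\sum_tp(t)\,\psi_t(B)=g(B)-h(B),$$

which is (5c). ∎
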